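\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Thresholds for Stochastic Trapping in On-line Independent Component Analysis with up to $N$ Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

On-line Hebbian Independent Component Analysis (ICA) stalls near a random initial condition. For one projection and one non-Gaussian source in $N$ dimensions, Rattray (2002) predicted that learning needs a rate of order $N^{-2}$ and about $N^3$ examples. He left open whether algorithms with a square de-mixing matrix are also trapped. Here the escape problem is treated rigorously for a fixed number of non-Gaussian sources and $K\le N$ orthonormal projections. For $K=N$ the rule coincides with orthogonally constrained infomax and natural gradient learning. When $K$ grows as a power of $N$ there is a sharp critical learning rate, proportional to $N^{-2}\log K$. Below it the escape time concentrates at an explicit multiple of $N^3/\log^2K$. Above it the escape time is an explicit power of $N$ greater than three. The least escape time over all prescribed schedules with rates $o(1/N)$ is found, including its constant, and adaptive rates are shown to gain at most a constant factor. For a single source, escape is followed by recovery in negligible further time.

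\section{Introduction}

Independent component analysis seeks linear projections of the data which are statistically independent. In high dimension an on-line ICA algorithm spends nearly all of its time close to its starting point, where the projections are almost Gaussian. The cost of learning is therefore the cost of leaving this region.

Rattray (2002) studied this problem for the Hebbian rule of Hyv\"arinen and Oja (1998), with one projection and one non-Gaussian source. A formal diffusion approximation led to a learning rate $O(N^{-2})$, a learning time $O(N^3)$ and an Arrhenius formula for larger rates. Basalyga and Rattray (2003) extended the calculation to fixed numbers of projections and sources. Both papers describe the system by finitely many order parameters. This excludes likelihood and information-theoretic algorithms which learn a square matrix, and Rattray (2002) ends by asking whether these are trapped as well.

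Several parts of the picture have since been proved. Wang and Lu (2017) and Gen\c{c} et al.\ (2026) obtain deterministic limits for a fixed number of projections, on a time-scale too short to show escape. For one projection, the theory of Ben Arous et al.\ (2021), applied to ICA by Ricci et al.\ (2025), gives the $N^3$ law up to a factor of about $\log^2N$ for small constant rates. Barzilai and Shamir (2026) relax the small-rate condition in lower bounds for related supervised models, again up to logarithms. Orthonormal projections are treated by Ben Arous et al.\ (2024) for tensor PCA and by Ben Arous et al.\ (2025) for quadratic networks. Ren et al.\ (2025) find sharp transition times for shallow networks with steps small enough that the initial overlaps determine the outcome. Brito (2026) argues from the mean drift that one neuron exposed to many sources gains a squared logarithm. To our knowledge, no earlier work finds the critical rate, the optimal constant, or the escape time for a square matrix.

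These quantities are obtained below for the discrete algorithm, without assuming a diffusion limit. The difficulty is that escape is a large deviation of one projection among $K$, while orthogonality couples all of them. When $K$ is proportional to $N$, the coupling changes both the signal and the noise at leading order. The proofs use several classical ideas: the action functional of Freidlin and Wentzell (2012), which Azizian et al.\ (2025) apply to stochastic gradient descent in fixed dimension, exponential drift functions (Hajek, 1982), and the repulsion of noisy iterations from unstable points (Pemantle, 1990).

\section{Data model}

The model is that of Rattray (2002). The examples are independent copies of the sphered vector
\[
x=As+(I-AA^\top)n,\qquad n\sim\mathcal N(0,I_N),
\]
where the $N\times M$ matrix $A$ has orthonormal columns. The sources $s_1,\dots,s_M$ are independent of each other and of $n$. They have mean zero, variance one, finite moments of all orders and fourth cumulants $\kappa_4^1,\dots,\kappa_4^M$. They need not be symmetric. The number $M$ and the source distributions are fixed as $N\to\infty$.

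\section{Algorithm}

Let $W$ be an $N\times K$ matrix with orthonormal columns $w_i$, initially uniformly distributed, and let $y=W^\top x$. Each example produces a Hebbian step followed by symmetric orthonormalisation,
\begin{equation}\label{rule}
\widetilde W=W^t+\eta_t\,x^t\phi(y^t)^\top,\qquad
W^{t+1}=\widetilde W(\widetilde W^\top\widetilde W)^{-1/2}.
\end{equation}
The step is skipped if $\widetilde W$ is rank deficient. Rattray (2002) uses a penalty term for the constraint and analyses the limit of a strong penalty. Here the constraint is imposed exactly. Throughout, $0\le\eta_t\le\bar\eta_N$ for a deterministic sequence $\bar\eta_N=o(1/N)$.

The non-linearity $\phi$ acts componentwise. It is odd and smooth, and each of its derivatives grows at most polynomially. With brackets denoting a standard Gaussian average, put
\[
p=\langle\phi^2\rangle,\qquad d=\langle\phi'\rangle,\qquad c_j=\tfrac16\kappa_4^j\langle\phi'''\rangle .
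\]
The sign of $\phi$ is assumed to suit the sources, in the sense that $c_1\ge\dots\ge c_M>0$. Then $\phi$ is non-linear, so $p>d^2$. The usual choices are $\pm y^3$ and $\pm\tanh y$.

For $K=N$, the infomax increment (Bell and Sejnowski, 1995) is $\eta'(W^{-\top}+x\phi(y)^\top)$ and the natural gradient increment (Amari et al., 1996) is $\eta'W(I+y\phi(y)^\top)$. When $W$ is orthogonal, both lead to $(1+\eta')W+\eta'x\phi(y)^\top$. After symmetric orthonormalisation, each is exactly (\ref{rule}) with $\eta=\eta'/(1+\eta')$.

\section{Dynamics for large input dimension}

Write $\ell=\log N$ and suppose that
\[
K/N\to\gamma\in[0,1],\qquad (\log K)/\ell\to k\in[0,1].
\]
The square case has $\gamma=k=1$. The effective signal and noise strengths are
\[
a=(1-\tfrac12\gamma)c_1,\qquad b=p-\tfrac12\gamma(p+d^2)>0 .
\]
A scaled learning rate $\lambda_t$ and a time step $h$ are defined by
\[
\eta_t=\frac ab\,\frac{\ell}{N^2}\,\lambda_t,\qquad h=\frac{a^2}{b}\,\frac{\ell^2}{N^3}.
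\]
Let $R_i=A^\top w_i\in\mathbb R^M$ be the rows of the overlap matrix $R=W^\top A$, and put $r_i=\sqrt{N/\ell}\,R_i$ and $z_i=|r_i|^2$. The \emph{escape time} and the \emph{recovery time} at level $\rho\in(0,1)$ are
\[
T=\min\{t:\max_i|R_i^t|\ge N^{-2/5}\},\qquad T_\rho=\min\{t:\max_i|R^t_i|\ge\rho\}.
\]
Since $T\le T_\rho$ for large $N$, a lower bound on $T$ also rules out recovery.

As a guide to the results, one may think of each $r_{i1}$ as following
\[
dr=F(r)\,d\theta+\lambda\,\ell^{-1/2}dB_\theta,\qquad F(r)=\lambda r^3-\tfrac12\lambda^2r,
\]
in the time $\theta=ht$. The barrier at $r^2=\lambda/2$ is crossed at a rate of about $N^{-\lambda/8}$, and about $N^k$ projections attempt it. This picture is not assumed in the proofs, which are given in the appendices.

\subsection{Escape at a constant learning rate}

For $\mu>0$ define
\begin{equation}\label{psi}
\psi_\mu(r)=\frac{\sqrt{F(r)^2+2\lambda^2\mu}-F(r)}{\lambda^2},\qquad
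\mathcal I_\lambda(\mu)=\int_0^\infty\min\{r,\psi_\mu(r)\}\,dr .
\end{equation}

\begin{theorem}\label{thm:const}
Let $\lambda_t=\lambda>0$ be fixed. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\lambda<8k$, then
\[
hT\to\Theta(\lambda,k)=\max_{\mu>0}\frac{\mathcal I_\lambda(\mu)-k}{\mu}\in(0,\infty).
\]
\item[(ii)] If $\lambda\ge8k$, then
\[
\frac{\log T}{\log N}\to3+\frac\lambda8-k .
\]
\end{enumerate}
\end{theorem}

For $k>0$ the critical rate is thus $\eta_c=8(a/b)N^{-2}\log K$. Below it the escape time is asymptotically deterministic.

Part (ii) includes $K=M=1$. With $\nu=\eta N^2$ of order $\log N$ it reads
\[
T=N^{3+o(1)}\exp\left(\frac{3\langle\phi^2\rangle\nu}{4|\kappa_4\langle\phi'''\rangle|}\right).
\]
This is the Arrhenius law proposed by Rattray (2002), with twice the exponent stated there. The factor agrees with the fact that a diffusion in a potential has an exponent equal to \emph{twice} the barrier height divided by the variance per unit time.

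\subsection{Optimal learning rates}

A schedule is called \emph{prescribed} if it is deterministic. It may depend arbitrarily on $t$ and $N$, subject to $\eta_t\le\bar\eta_N$.

\begin{theorem}\label{thm:opt}
Let $k>0$ and $0<\eps<1$, and put
\[
T_*=\left(\frac{2\pi}{9\sqrt3}\right)^{3}\frac{b}{a^2}\,\frac{N^3}{\log^2K}.
\]
Every prescribed schedule satisfies $\Prob(T\le(1-\eps)T_*)\to0$. Some prescribed schedule, with $\lambda_t$ in a fixed compact subset of $(0,\infty)$, satisfies $\Prob(T\le(1+\eps)T_*)\to1$.
\end{theorem}

Write $c_*=2\pi/(9\sqrt3)$, so that $hT_*\to c_*^3/k^2$. The bound is approached by truncations of the schedule
\begin{equation}\label{sched}
\lambda=z+\frac{w^3}{z^2},\qquad \frac{dz}{d\theta}=\lambda^2z,
\end{equation}
with $w$ just below $k/c_*$. This rate first falls and then rises. Following the best mean drift, $dz/d\theta=z^3$, from the best initial value $z=2k$ would take the scaled time $0.125/k^2$. The true optimum is about $0.0655/k^2$, so well-timed fluctuations almost halve the learning time. For a square matrix and $\phi=\pm y^3$ one has $a=|\kappa_4^1|/2$ and $b=3$, giving
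\[
\eta_c=\frac{4|\kappa_4^1|\log N}{3N^2},\qquad
T_*=\frac{12c_*^3\,N^3}{(\kappa_4^1\log N)^2}\approx\frac{0.786\,N^3}{(\kappa_4^1\log N)^2}.
\]

Feedback cannot change the order of $T_*$, even if the mixing matrix is known.

\begin{theorem}\label{thm:adapt}
Let $\eta_t\le\bar\eta_N$ be any non-negative function of $A$, $W^0$ and the earlier examples. There is $c>0$, depending only on $\phi$, $\gamma$ and the sources, such that $\Prob(T\le cN^3/\log^2N)\to0$. If also $\lambda_t\ge\Lambda_N$ for all $t$, where $\Lambda_N\to\infty$, then $\Prob(T\le N^C)\to0$ for every $C$.
\end{theorem}

\subsection{Competition after escape}

Many projections may leave the initial state together, and they could then stall at a point where they share one source. The next result shows that such points cause no significant delay.

\begin{theorem}\label{thm:finish}
Let $M=1$, and let the schedule be prescribed with $\lambda_t$ in a fixed compact subset of $(0,\infty)$. There is $\rho_0>0$, depending only on $\phi$ and the source, such that $\Prob(T_\rho\le T+N^{2.9})\to1$ for every $\rho<\rho_0$. If $\phi$ is a cubic polynomial, one can take $\rho_0=1$.
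\end{theorem}

For a single source, Theorems \ref{thm:const} and \ref{thm:opt} therefore hold with $T_\rho$ in place of $T$. With a cubic non-linearity they give the time needed to bring the overlap arbitrarily close to one.

\section{Conclusion}

Stochastic trapping persists for any number of orthonormal projections. For sphered data and orthogonal de-mixing matrices, this answers the question of Rattray (2002) about infomax and natural gradient learning. A square matrix raises the tolerable learning rate by one logarithm and shortens the $N^3$ learning time by two. The remaining cost is a property of the learning rule, since about $N^2$ examples suffice for other efficient methods (Auddy and Yuan, 2023; Ricci et al., 2025).

Three extensions are not proved here. For $M>1$ the upper bounds concern the first escape, and not the later recovery of all the sources. The number of non-Gaussian sources is fixed, so the case $M=N$ is not covered. Algorithms which enforce orthogonality softly, or not at all, need further estimates.

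\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Amari, S., Cichocki, A. and Yang, H. H. (1996). A new learning algorithm for blind signal separation. \emph{NIPS} 8.

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2025). The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations. arXiv:2503.16398.

Barzilai, D. and Shamir, O. (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

Basalyga, G. and Rattray, M. (2003). Statistical dynamics of on-line independent component analysis. \emph{JMLR} 4, 1393--1410.

Bell, A. J. and Sejnowski, T. J. (1995). An information-maximization approach to blind separation and blind deconvolution. \emph{Neural Computation} 7, 1129--1159.

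Ben Arous, G., Gheissari, R. and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR} 22.

Ben Arous, G., Gerbelot, C. and Piccolo, V. (2024). Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162.

Ben Arous, G., Erdogdu, M. A., Vural, N. M. and Wu, D. (2025). Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. arXiv:2508.03688.

Brito, C. S. (2026). Scaling of learning time for high dimensional inputs. arXiv:2603.01184.

Freidlin, M. I. and Wentzell, A. D. (2012). \emph{Random Perturbations of Dynamical Systems}, 3rd edition. Springer.

Gen\c{c}, E. \.{I}., Demir, S. and Do\u{g}an, Z. (2026). Learnability and competition in high-dimensional multi-component ICA. arXiv:2605.08552.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14, 502--525.

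Hyv\"arinen, A. and Oja, E. (1998). Independent component analysis by general nonlinear Hebbian-like learning rules. \emph{Signal Processing} 64, 301--313.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 698--712.

Rattray, M. (2002). Stochastic trapping in a solvable model of on-line independent component analysis. \emph{Neural Computation} 14, 421--435. arXiv:cond-mat/0105057.

Ren, Y., Nichani, E., Wu, D. and Lee, J. D. (2025). Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.

Ricci, F., Bardone, L. and Goldt, S. (2025). Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions. arXiv:2503.23896.

Wang, C. and Lu, Y. M. (2017). The scaling limit of high-dimensional online independent component analysis. \emph{NIPS} 30.

}

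\appendix

\section{Derivation of the one-step moments}\label{app:moments}

Below, $\Delta$ is the change in one step and $\E_t$ is expectation given the past. Constants $C,c>0$ and all error terms are uniform in $t$, the row and the state. Matrix norms are Frobenius norms, and ``w.h.p.''\ means with probability tending to one. A random variable is $O_*(B)$ if its conditional $L^m$ norm is at most $C_mB$ for every $m$. Besides Azuma's inequality, we use Burkholder's inequality for martingale differences in the form
\begin{equation}\label{burk}
\Big\|\sum_sX_s\Big\|_{L^m}\le C_m\Big(\sum_s\|X_s\|_{L^m}^2\Big)^{1/2},\qquad m\ge2 .
\end{equation}
Define
\[
S=R^\top R,\qquad D=\sum_i|R_i|^2z_i .
\]
Then $0\preceq S\preceq I$ and $\sum_i|R_i|^2\le M$. The scalings give $\eta\ell/N=h\lambda/a$ and $b\eta^2N=h\lambda^2$.

\paragraph{Concentration.}
Put $\varphi=\phi(y)$ and $n'=W^\top n\sim\mathcal N(0,I_K)$, so that $y=n'+R(s-A^\top n)$. Both $y_i-n_i'$ and $\varphi_i-\phi(n_i')$ are $O_*(|R_i|)$. By Minkowski's inequality, $|y-n'|$ and $|\varphi-\phi(n')|$ are $O_*(1)$, as is $|x-n|$. Applying (\ref{burk}) to the independent Gaussian coordinates gives, for any fixed vector $v$,
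\begin{equation}\label{conc}
v^\top y,\ v^\top\varphi=O_*(|v|),\qquad q-\bar q=O_*(\sqrt N),
\end{equation}
where $q=(|x|^2,|y|^2,y^\top\varphi,|\varphi|^2)$ and $\bar q=(N,K,dK,pK)$.

\paragraph{Form of the increment.}
Let $Y=[y,\varphi]$ and $X=[s,R^\top y,R^\top\varphi]$, of sizes $K\times2$ and $M\times3$. Their entries are $O_*(1)$. Rule (\ref{rule}) gives
\[
R+\Delta R=(I+Y\Omega Y^\top)^{-1/2}(R+\eta\varphi s^\top),\qquad
\Omega=\eta\begin{pmatrix}0&1\\1&\eta|x|^2\end{pmatrix}.
\]
Expand the inverse square root, using $(Y\Omega Y^\top)^m=Y\Omega(Y^\top Y\Omega)^{m-1}Y^\top$. The entries of $Y^\top Y\Omega$ and $\eta Y^\top\varphi$ are polynomials in $\eta q$ which vanish at zero. Hence, for small $\eta q$,
\[
\Delta R=\eta\,Y\,\Gamma(\eta q)X^\top,
\]
where $\Gamma$ is a fixed $2\times3$ matrix function, analytic near zero. Put $\alpha=s-\frac12R^\top y$ and $\beta=R^\top\varphi$. The constant and linear terms of $\Gamma$ contribute to $\Delta R_i$, respectively,
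\begin{gather}
\eta\,(\varphi_i\alpha-\tfrac12y_i\beta),\label{first}\\
\eta^2\Big\{-\tfrac12q_1\varphi_i\beta-\tfrac12(q_4y_i+q_3\varphi_i)s
+\tfrac38\big[(q_3y_i+q_2\varphi_i)\beta+(q_4y_i+q_3\varphi_i)R^\top y\big]\Big\}.\label{second}
\end{gather}

From now on, skip the step whenever $|q-\bar q|>N$ or an entry of $X$ or $Y$ exceeds $N^{1/20}$ in modulus. By (\ref{conc}) this has probability smaller than any power of $N$. Only polynomially many steps are considered, so the modified and original processes agree w.h.p. For the modified process and any fixed $K\times M$ matrix $L$, (\ref{conc}) and H\"older's inequality give
\begin{gather}
|\Delta R_i|\le C\eta N^{1/10},\qquad \operatorname{tr}(L^\top\Delta R)=O_*(\eta\|L\|),\label{size}\\
\Delta R=\eta Y\Gamma(\eta\bar q)X^\top+\mathcal E,\qquad
\operatorname{tr}(L^\top\mathcal E)=O_*\big((\eta^2\sqrt N+\eta N^{-10})\|L\|\big).\label{freeze}
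\end{gather}
In particular $|\Delta r_i|\le CN^{-2/5}$, and $\Delta R_i$ equals (\ref{first}) up to $o(\eta)$ in every $L^m$.

\paragraph{The mean.}
Put $d_i=\E_t\phi'(y_i)$, $g_i=\E_t[s\varphi_i]-d_iR_i$ and $G=\sum_lR_lg_l^\top$. Gaussian integration by parts gives $\E_t[x\varphi_i]=d_iw_i+Ag_i$. Therefore
\begin{equation}\label{five}
\begin{gathered}
\E_t[y_is]=\E_t[y_iR^\top y]=R_i,\qquad \E_t[y_i\beta]=d_iR_i+GR_i,\\
\E_t[\varphi_is]=d_iR_i+g_i,\qquad \E_t[\varphi_iR^\top y]=d_iR_i+Sg_i .
\end{gathered}
\end{equation}
It follows that, in every state,
\begin{equation}\label{mean}
\E_t\Delta R_i=\eta\big[(I-\tfrac12S)g_i-\tfrac12GR_i\big]+\eta^2Ne_i+\E_t\mathcal E_i .
\end{equation}
The vector $e_i$ comes from $\Gamma(\eta\bar q)-\Gamma(0)$. It is a linear combination of $\E_t[\varphi_i\beta]$ and the five expectations in (\ref{five}), with bounded coefficients that do not depend on $i$, $W$ or $A$ for a given $\eta$.

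\begin{lemma}\label{lem:mom}
Let $f(r)=(c_1r_1^3,\dots,c_Mr_M^3)^\top$. For $t<T$,
\begin{align}
\E_t\Delta r_i&=\frac{h\lambda}{a}(I-\tfrac12S)f(r_i)-\tfrac12h\lambda^2r_i
+O(h\lambda D|r_i|)+o\big(h(1+\lambda^2)(1+|r_i|)\big),\label{m1}\\
\E_t[\Delta r_i\Delta r_i^\top]&=\frac{h\lambda^2}{b\ell}\big[pI-\tfrac12(p+d^2)S+o(1)\big],\label{m2}\\
\E_t\Delta S&=-\frac pb\,h\lambda^2(S-\gamma I)+O(h\lambda D)+o\big(h(1+\lambda^2)\big),\label{m3}
\end{align}
and $\Delta S=O_*(\eta)$.
\end{lemma}

\begin{proof}
Write $y_i=R_{ij}s_j+y'$, with $y'$ independent of $s_j$. Taylor expansion gives
\[
g_{ij}=\tfrac12\E s_j^3\,R_{ij}^2\,\E_t\phi''(y')+\tfrac16\kappa_4^jR_{ij}^3\,\E_t\phi'''(y')+O(R_{ij}^4).
\]
The variable $y'$ is a centred Gaussian of variance $1-|R_i|^2$ plus an independent centred term of size $O_*(|R_i|)$. The two expectations in $y'$ thus differ from $\langle\phi''\rangle=0$ and $\langle\phi'''\rangle$ by $O(|R_i|^2)$. Hence $g_i=f(R_i)+O(|R_i|^4)$, and $\|G\|\le C\sum_l|R_l|^4=C\ell D/N$. This is also $O(N^{-4/5})$, because $t<T$.

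Next replace $s$ by a standard Gaussian vector, which makes $y$ standard Gaussian. Two moments of $s$ are unchanged and all $|R_l|$ are below $N^{-2/5}$. A third-order expansion in $s$ therefore gives $d_i=d+O(N^{-6/5})$ and $\E_t[\varphi_i\varphi_l]=p\delta_{il}+O(N^{-6/5})$. Since $\sum_l|R_l|\le\sqrt{MN}$,
\begin{equation}\label{sixth}
\E_t[\varphi_i\beta]=pR_i+O(N^{-7/10}).
\end{equation}
Substitute $\bar q$, (\ref{five}) and (\ref{sixth}) in (\ref{second}). The coefficient of $\eta^2R_i$ is
\[
-\tfrac12Np-\tfrac12K(p+d^2)+\tfrac34K(p+d^2)=-\tfrac12N(b+o(1)).
\]
Higher terms of $\Gamma$ carry a further factor $\eta N=o(1)$. So $e_i=-\frac12(b+o(1))R_i+O(N^{-7/10})$. Multiplying (\ref{mean}) by $\sqrt{N/\ell}$ gives (\ref{m1}). The remainder in $g_i$ is negligible there because $(N/\ell)^{3/2}|R_i|^4=o(1)$.

For (\ref{m2}), replace $n$ by $n-n_i'w_i$. This changes $y_i$ by $O_*(1)$ and each other $y_l$ by $O_*(|R_l||R_i|)$. It therefore changes $\alpha$ and $\beta$ by $O_*(|R_i|)$, and it makes them independent of $n_i'$. Also $\E_t[\alpha\alpha^\top]=I-\frac34S$, while (\ref{five}) and (\ref{sixth}) give $\E_t[\beta\alpha^\top]=\frac12dS+o(1)$ and $\E_t[\beta\beta^\top]=pS+o(1)$. The second moment of (\ref{first}) is thus
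\[
\eta^2\big[p(I-\tfrac34S)-\tfrac12d^2S+\tfrac14pS+o(1)\big],
\]
which proves (\ref{m2}).

Finally, $\Delta S=R^\top\Delta R+\Delta R^\top R+\Delta R^\top\Delta R$, which is $O_*(\eta+\eta^2K)=O_*(\eta)$ by (\ref{size}). In its mean, the first term of (\ref{mean}) contributes $O(\eta\|G\|)=O(h\lambda D)$. The $e_i$ contribute $-h\lambda^2(S+o(1))$, and $R^\top\mathcal E$ is negligible by (\ref{freeze}). Adding the $K$ second moments gives (\ref{m3}).
\end{proof}

\section{Lower bounds on the escape time}

Fix a small $\xi>0$. Call time $t$ \emph{regular} if $t<T$, $D\le\xi$ and $\|S-\gamma I\|\le\sqrt\xi$. Let $\sigma\le T$ be the first time which is not regular. Given a constant $Z$, let $\tau_i$ be the first time that $z_i>Z$, and let $\tau=\min_i\tau_i$. Row $i$ is \emph{active} while $t<\sigma\wedge\tau_i$.

Let $P:[0,Z]\to(0,\frac12)$ be Lipschitz, and extend it by the constant $P(Z)$. Put
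\[
\Phi(z)=\int_0^zP,\qquad V_i=N^{\Phi(z_i)} .
\]
The moments of $N|R_i^0|^2$ are at most those of a $\chi^2_M$ variable, so $\E V_i^0\le C$. When $z_i\le Z$,
\begin{equation}\label{taylor}
\Delta V_i/V_i=2\ell P\,r_i^\top\Delta r_i+2\ell^2P^2(r_i^\top\Delta r_i)^2+O(\ell|\Delta r_i|^2).
\end{equation}
By Lemma \ref{lem:mom}, an active row satisfies $\E_t\Delta V_i\le h\ell V_i[H_\xi(z_i)+o(1+\lambda^2)]$, where
\begin{equation}\label{ham}
H_\xi(z)=P(z)\,z\,\big[(1+C_0\sqrt\xi)(2\lambda z+2\lambda^2P(z))+C_0\xi\lambda-\lambda^2\big]
\end{equation}
and $C_0$ depends only on the model.

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Take $P\equiv P_0=b/(4p)\le\frac14$, and write $U_i=N^{P_0z_i}$. Before $\tau$ one has $D\le MZ$. Using only this and $0\preceq S\preceq I$ in (\ref{taylor}) and Lemma \ref{lem:mom},
\[
\E_t\Delta U_i\le h\ell U_i\big[P_0z_i(C\lambda-\tfrac12\lambda^2)+o(1+\lambda^2)\big].
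\]
Now $C\lambda-\frac12\lambda^2\le C^2-\frac14\lambda^2$. If $z_i\ge1$, the negative term absorbs $o(\lambda^2)$. If $z_i<1$, then $h\ell\lambda^2U_i\le1$. Hence
\begin{equation}\label{crude}
\E_t\Delta U_i\le C_Zh\ell U_i+1 .
\end{equation}
The same bound holds for any active row. Summing over the rows and stopping at $\tau$ gives
\[
\Prob(T\le t)\le\Prob(\tau\le t)\le K(C+t)N^{C_Zht-P_0Z}.
\]
Take $Z=6/P_0$ and $t=\lfloor1/(C_Zh)\rfloor$ for the first claim. If $\lambda_t\ge\Lambda_N\to\infty$, the term $C_Zh\ell U_i$ can be dropped from (\ref{crude}). Since $Z$ is arbitrary, the second claim follows.
\end{proof}

The sharp bounds are proved together in three settings. Each has a horizon $t_1$ and an exponent $J$, with fixed positive parameters $\theta,\mu,w,\zeta$:
\[
\begin{array}{llll}
\text{(a)}&\lambda_t=\lambda,&t_1=\lfloor\theta/h\rfloor,&J=\mathcal I_\lambda(\mu)-\mu\theta;\\[2pt]
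\text{(b)}&\text{any prescribed schedule},&t_1=\lfloor\theta/h\rfloor,&J=\frac32c_*w-\frac12w^3\theta;\\[2pt]
\text{(c)}&\lambda_t=\lambda,&t_1=\lfloor N^\zeta/h\rfloor,&J=\lambda/8-\zeta .
\end{array}
\]

\begin{lemma}\label{lem:row}
For each $\eps>0$ there is $Z$, with $Z<\lambda/2$ in setting (c), such that for all sufficiently small $\xi$ and then all large $N$,
\[
\Prob(\tau_i\le t_1\wedge\sigma)\le N^{-J+\eps}.
\]
\end{lemma}

\begin{proof}
In the three settings take, respectively,
\[
P_*(z)=\frac{\min\{\sqrt z,\psi_\mu(\sqrt z)\}}{2\sqrt z},\qquad
P_*(z)=\frac1{2(1+z^3/w^3)},\qquad P_*(z)=\frac12-\frac z\lambda .
\]
Their integrals over the ranges where they are positive are $\mathcal I_\lambda(\mu)$, $\frac32c_*w$ and $\lambda/8$. Put $\mu=w^3/2$ in (b) and $\mu=0$ in (c). With $P=P_*$ one has $H_0\le\mu$ in each case:
\begin{itemize}
\item In (a), $H_0=\psi F+\frac12\lambda^2\psi^2$ with $\psi=2\sqrt zP$. This is convex in $\psi$, and equals $0$ at $\psi=0$ and $\mu$ at $\psi=\psi_\mu$.
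\item In (b), maximising over $\lambda$ gives $H_0\le Pz^3/(1-2P)=w^3/2$.
\item In (c), $H_0=0$.
\end{itemize}
Now take $P=(1-\delta)P_*$ for a small $\delta>0$. Then $H_0\le\mu-2\delta(1-\delta)P_*^2\lambda^2z$, and $P_*$ is bounded below on $[0,Z]$. Also $H_\xi-H_0\le C\sqrt\xi(\lambda+\lambda^2)z$. So for small $\xi$ there is $\kappa>0$ such that
\begin{equation}\label{slack}
H_\xi(z)\le\mu'-\kappa\lambda_t^2z\qquad(0\le z\le Z),
\end{equation}
where $\mu'=\mu+\delta$ in (a) and (b), and $\mu'=0$ in (c).

When $z_i\ge\delta$, half of the last term in (\ref{slack}) absorbs the error $o(\lambda^2)$. When $z_i<\delta$, one has $V_i\le N^{\delta/2}$. Thus (\ref{slack}) implies that active rows satisfy
\begin{equation}\label{drift}
\E_t\Delta V_i\le h\ell\bar\mu V_i-\omega_t(V_i-N^\delta),\qquad
\omega_t=\tfrac12\kappa\delta h\ell\lambda_t^2=o(1),
\end{equation}
where $\bar\mu=\mu'+\delta$ in (a) and (b), and $\bar\mu=0$ in (c).

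In (a) and (c), discard $-\omega_tV_i$ and stop at $\sigma\wedge\tau_i$. The probability in the lemma is then at most $C\ell N^{\bar\mu\theta+\delta-\Phi(Z)}$ in (a), and $C\ell N^{\zeta+\delta-\Phi(Z)}$ in (c).

In (b), $\sum_t\omega_t$ can be polynomially large, and a second step is needed. Since $\omega_t$ is deterministic, induction in (\ref{drift}) gives $\E[V_i^t;\,i\text{ active}]\le N^{\bar\mu ht+\delta}$. Choose $Z$ with $P_0Z\ge\frac32c_*w+4$. The inequality $P_0(z-Z)\le\Phi(z)-\Phi(Z)$ holds at $z=0$ and $z=Z$, and hence between them by concavity of $\Phi$. So $N^{-P_0Z}U_i\le N^{-\Phi(Z)}V_i$ for an active row. Summing (\ref{crude}) over time now gives
\[
\Prob(\tau_i\le t_1\wedge\sigma)\le(C+t_1)N^{-P_0Z}+C_Zh\ell t_1N^{\bar\mu\theta+\delta-\Phi(Z)}
\le C\ell N^{\bar\mu\theta+\delta-\Phi(Z)}.
\]
To finish, take $Z$ large, or close to $\lambda/2$ in (c), and take $\delta$ small.
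\end{proof}

The next lemma controls the coupling between projections. It remains valid somewhat beyond the escape threshold, which is needed for the upper bounds.

\begin{lemma}\label{lem:bulk}
If $J>k-\frac14$, then $\Prob(\sigma\le t_1,\ \sigma<T)\to0$ for all sufficiently small $\xi$.
\end{lemma}

\begin{proof}
Take $Z$ from Lemma \ref{lem:row} with $\eps=\frac18$. By Markov's inequality, w.h.p.\ at most $\sqrt N$ rows have $\tau_i\le t_1\wedge\sigma$. Before $T$, each of them contributes at most $N^{-3/5}$ to $D$.

For the other rows use $P(z)=P_1/(1+z^3/\xi^3)$, where $P_1\le\frac18$ does not depend on $\xi$. With constants independent of $\xi$, one has $\Phi(\xi/2M)\ge c\xi$ and $\Phi(Z+1)\le C\xi$. In (a) and (b),
\[
H_\xi\le Pz\big[C\lambda(z+\xi)-\tfrac12\lambda^2\big]\le CPz(z+\xi)^2-\tfrac14P\lambda^2z,
\]
so (\ref{slack}) holds with $\mu'=C\xi^3$. In (c) it holds with $\mu'=0$ when $P_1$ and $\xi$ are small, because $Z<\lambda/2$. Hence (\ref{drift}) holds with $\delta=\xi^3$, and $(1+h\ell\bar\mu)^{t_1}\le N^{C\xi^3}$.

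Let $\Sigma_t$ be the sum of $V_i^t$ over the rows active at time $t-1$, or over all rows if $t=0$. Then $\Sigma_0\le N^{1+\delta}$ w.h.p., and
\[
\Sigma_{t+1}\le(1+h\ell\bar\mu-\omega_t)\Sigma_t+\omega_tN^{1+\delta}+\mathcal M_t,\qquad
\mathcal M_t=\sum_{i\text{ active}}(\Delta V_i-\E_t\Delta V_i).
\]
By (\ref{size}), the part of $\mathcal M_t$ which is linear in the $\Delta r_i$ is $O_*(\ell N^{1/2+C\xi}\eta\sqrt N)$. The rest is $O_*(\ell^2N^{1+C\xi}\eta^2N)$. Thus $\mathcal M_t=O_*(N^{2/3}\sqrt{\omega_t})$. Iterate the recursion, using
\[
1+h\ell\bar\mu-\omega_t\le(1+h\ell\bar\mu)(1-\omega_t/2),\qquad
\sum_{s<t}\omega_s\prod_{s<u<t}(1-\omega_u/2)\le2 .
\]
By (\ref{burk}), the accumulated martingale term has $L^m$ norm $O(N^{2/3+C\xi^3})$ for every $m$. A union bound over $t$ shows that w.h.p.\ $\Sigma_t\le N^{1+C\xi^3}$ for all $t\le t_1$.

Consider a time $t\le t_1\wedge\sigma$ with $t<T$. At most $N^{1+C\xi^3-c\xi}$ rows have $\tau_i>t$ and $z_i>\xi/2M$, and each contributes at most $Z^2\ell/N$ to $D$. The rows with $z_i\le\xi/2M$ contribute at most $\xi/2$ in total. So $D\le\xi/2+o(1)$.

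Apply the same iteration to (\ref{m3}) up to time $\sigma$, with contraction $\omega_t=ph\lambda_t^2/b$. Initially $S\to\gamma I$ in probability. The martingale differences are $O_*(\sqrt{\omega_t/N})$, so w.h.p.\ they contribute $o(1)$ at all times. The forcing is at most $C\xi h(1+\lambda_t^2)$. Its discounted sum is at most $C\xi$, because $ht_1\le\theta$ in (a) and (b), while $\lambda$ is fixed in (c). Hence $\|S-\gamma I\|\le C\xi+o(1)<\sqrt\xi$. Neither the condition on $D$ nor that on $S$ can therefore fail before $T$ within the horizon.
\end{proof}

\begin{proof}[Lower bounds in Theorems \ref{thm:const} and \ref{thm:opt}]
If $J>k$, take $\eps<J-k$. The two lemmas give
\[
\Prob(T\le t_1)\le\Prob(\sigma\le t_1,\ \sigma<T)+KN^{-J+\eps}\to0 .
\]
In (a), some $\mu$ gives $J>k$ whenever $\theta<\Theta(\lambda,k)$. In (b), the choice $w=k/c_*$ gives $J>k$ whenever $\theta<c_*^3/k^2$. In (c), $J>k$ whenever $\zeta<\lambda/8-k$. The case $\lambda=8k$ follows from Theorem \ref{thm:adapt}.
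\end{proof}

\section{Upper bounds on the escape time}

In this appendix $\lambda_t=\lambda(ht)$, where $\lambda(\cdot)$ is a fixed Lipschitz function with values in a compact subset of $(0,\infty)$.

\begin{lemma}\label{lem:run}
There is a constant $C$ such that the following holds for large $Z$, small $\xi$ and large $N$. On $\{\tau<\sigma\}$, with conditional probability at least $1-C/\sqrt Z$, one has $\sigma\le\tau+1/(h\sqrt Z)$.
\end{lemma}

\begin{proof}
Follow a row with $z>Z$ at time $\tau$. At regular times with $z\ge1$, Lemma \ref{lem:mom} and $c_M>0$ give
\[
\E_t\Delta z\ge h(cz^2-Cz),\qquad \E_t(\Delta z)^2\le Chz,\qquad |\Delta z|\le z/2 .
\]
Since $\Delta(1/z)\le-\Delta z/z^2+2(\Delta z)^2/z^3$, there is $Z_0$ such that $\E_t\Delta(1/z)\le-ch/2$ for $z\ge Z_0$. Stop at $\sigma$ or when $z<Z_0$. By optional stopping, the second outcome has probability at most $Z_0/Z$, and the mean duration is at most $2/(chZ)$. Markov's inequality completes the proof.
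\end{proof}

The \emph{action} of a continuous, piecewise $C^1$ path $\bar r$ is
\[
\mathcal A=\int\frac{(\dot{\bar r}-F(\bar r))^2}{2\lambda^2}\,d\theta .
\]
The following lemma takes the place of independence between the rows.

\begin{lemma}\label{lem:path}
Let $\bar r$ be a path on $[0,\theta_1]$ with action $\mathcal A$ and $|\bar r(\theta_1)|>\sqrt Z+2$. For each $\eps>0$ there is $\delta>0$ such that the following holds for small $\xi$ and large $N$. From any state in which $K'\ge1$ rows satisfy $|r_{i1}-\bar r(0)|<\delta$,
\[
\Prob(\sigma\wedge\tau>\theta_1/h)\le\exp(-K'N^{-\mathcal A-\eps}).
\]
\end{lemma}

\begin{proof}
The path can be made smooth, with the same endpoints, at an arbitrarily small cost in action. Then $\psi=(\dot{\bar r}-F(\bar r))/\lambda^2$ is Lipschitz. With $v=r-\bar r(\theta)$ and constants $\eps',B>0$, put
\[
\Psi(\theta,r)=-\eps'-\int_\theta^{\theta_1}(\tfrac12\lambda^2\psi^2+\eps')+\psi v-Bv^2 .
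\]
For almost every $\theta$, direct calculation gives
\[
\Psi_\theta+F\Psi_r+\tfrac12\lambda^2\Psi_r^2
=\eps'+2\lambda^2B^2v^2+\dot\psi v+(\psi-2Bv)\big(F(r)-F(\bar r)\big).
\]
On $|r|\le\sqrt Z+1$ the last two terms are $O(|v|+Bv^2)$. For large $B$, the right side is therefore at least $\eps'/2$ there, and $\Psi\le-\eps'/2$ everywhere.

Let $\Sigma_t=\sum_iN^{\Psi(ht,r_{i1}^t)}\le N$. Before $\sigma\wedge\tau$, Lemma \ref{lem:mom} gives
\[
\E_t\Delta r_{i1}=h[F(r_{i1})+O(\sqrt\xi)],\qquad
\E_t(\Delta r_{i1})^2=h\ell^{-1}[\lambda^2+O(\sqrt\xi)].
\]
Taylor expansion then yields $\E_t\Delta\Sigma\ge\frac14\eps'h\ell\Sigma$ for small $\xi$.

Every term of $\Sigma$ is at most $N^{-\eps'/2}$. By (\ref{size}), the part of $\Delta\Sigma$ which is linear in the $\Delta r_{i1}$ has second moment at most $Ch\ell N^{-\eps'/2}\Sigma$. The remainder is $O_*(h\ell\Sigma)$. Hence $\E_t(\Delta\Sigma)^2=o(h\Sigma)$. Also $|\Delta\Sigma|\le CN\ell(h+\eta N^{3/5})\le1$. It follows that
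\[
\E_te^{-\Delta\Sigma}\le1-\E_t\Delta\Sigma+\E_t(\Delta\Sigma)^2\le1 ,
\]
so $e^{-\Sigma}$, stopped at $\sigma\wedge\tau$, is a supermartingale.

If it has not stopped by time $\lfloor\theta_1/h\rfloor$, then every row has $|v|\ge1$ at that time, and $\Sigma\le N^{-B/2}$. The probability of this event is thus at most $\exp(-\Sigma_0+N^{-B/2})$. Choose $\delta$ with $|\psi(0)|\delta+B\delta^2\le\eps'$, so that $\Sigma_0\ge K'N^{-\mathcal A-(2+\theta_1)\eps'}$. The lemma follows if $\eps'$ was chosen small and $B$ large.
\end{proof}

\begin{proof}[Upper bounds in Theorem \ref{thm:const}(i) and Theorem \ref{thm:opt}]
Suppose that a path diverges at time $\theta_2$ and satisfies
\begin{equation}\label{cost}
\tfrac12\bar r(0)^2+\mathcal A<k .
\end{equation}
The first column of $R^0$ consists of $K$ coordinates of a normalised Gaussian vector in $\mathbb R^N$. By concentration of its norm and of the binomial distribution, w.h.p.\ at least $N^{k-\bar r(0)^2/2-o(1)}$ rows start within any fixed distance of $\bar r(0)$. Stop the path once it has passed $\sqrt Z+2$. Lemmas \ref{lem:path} and \ref{lem:run} then give
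\[
\Prob(h\sigma>\theta_2+Z^{-1/2})\le CZ^{-1/2}+o(1).
\]
At the claimed threshold, the parameters used for the lower bound give $J=k$. If $\theta_2+Z^{-1/2}$ is close enough to that threshold, Lemma \ref{lem:bulk} therefore allows $\sigma$ to be replaced by $T$. Since $Z$ is arbitrary, it remains to find paths satisfying (\ref{cost}) with $\theta_2$ arbitrarily close to the threshold.

\emph{Constant rate.} One has $r\le\psi_\mu(r)$ exactly when $r\le r_0=(\mu/\lambda)^{1/4}$. Hence
\[
\mathcal I_\lambda(\mu)=\tfrac12r_0^2+\int_{r_0}^\infty\psi_\mu\,dr,\qquad
\mathcal I_\lambda'(\mu)=\int_{r_0}^\infty\frac{dr}{\sqrt{F^2+2\lambda^2\mu}} .
\]
As $\mu\downarrow0$, $\psi_\mu$ decreases to $(r-2r^3/\lambda)_+$ and $\mathcal I_\lambda\to\lambda/8$. As $\mu\to\infty$, $\mathcal I_\lambda\to\infty$ and $\mathcal I_\lambda'\to0$. So for $k'>\lambda/8$ the maximum defining $\Theta(\lambda,k')$ is positive and attained. At a maximiser, $\mathcal I_\lambda'=\Theta(\lambda,k')$ and $\mathcal I_\lambda-\mu\mathcal I_\lambda'=k'$.

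For this $\mu$, solve $\dot{\bar r}=\sqrt{F^2+2\lambda^2\mu}$ from $r_0$. The path diverges at time $\mathcal I'_\lambda(\mu)$. Its action integrand is $\frac12\lambda^2\psi_\mu^2=\psi_\mu\dot{\bar r}-\mu$, so the left side of (\ref{cost}) equals $k'$. The function $\Theta(\lambda,\cdot)$ is finite and convex on $(\lambda/8,\infty)$, hence continuous. Letting $k'\uparrow k$ proves Theorem \ref{thm:const}(i).

\emph{Optimal schedule.} Use (\ref{sched}), with $\bar r=\sqrt z$, from $z=z_-$ to $z=z_+$. The duration and the action are at most
\[
\int_0^\infty\frac{z^3\,dz}{(z^3+w^3)^2}=\frac{c_*}{w^2}
\qquad\text{and}\qquad
\frac12\int_0^\infty\frac{dz}{(1+z^3/w^3)^2}=c_*w .
\]
Afterwards hold $\lambda$ fixed and follow $\dot{\bar r}=F(\bar r)$, which adds no action. For large $z_+$ the fixed value satisfies $z_+\le\lambda\le\frac32z_+$. Then $\dot z\ge\frac12z_+z^2$, and the path diverges within a further time $2/z_+^2$. Take $w$ just below $k/c_*$, then $z_-$ small and $z_+$ large. This gives (\ref{cost}) with $\theta_2$ as close as desired to $c_*^3/k^2$.
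\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:const}(ii)]
Fix $0<\eps<\frac18$ and a large $Z$. From any point of $[-\sqrt Z,\sqrt Z]$, move away from the origin with speed $\sqrt{F^2+2\lambda^2\mu}$. The action is at most $\int_0^\infty\psi_\mu\,dr$, which is below $\lambda/8+\eps/3$ for small $\mu$. Lemma \ref{lem:path}, with tolerance $\eps/3$, assigns an open interval to each starting point. Finitely many of these cover $[-\sqrt Z,\sqrt Z]$.

At any time before $\sigma\wedge\tau$, one of these intervals contains $r_{i1}$ for at least $cK$ rows. The conditional probability of passing another $C/h$ steps without reaching $\sigma\wedge\tau$ is then at most $\exp(-N^{k-\lambda/8-\eps})$. With $\zeta=\lambda/8-k+2\eps$, repetition gives $\sigma\wedge\tau\le N^\zeta/(2h)$ w.h.p. Apply Lemma \ref{lem:run}, and then Lemma \ref{lem:bulk} in setting (c), where $J=k-2\eps$. This gives $\limsup\Prob(T>N^\zeta/h)\le C/\sqrt Z$, and $Z$ and $\eps$ are arbitrary.
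\end{proof}

\section{Symmetry breaking between projections}

This appendix proves Theorem \ref{thm:finish}. Now $M=1$, so $A$ is a unit vector. Write $u_i=R_i$ and $m=\max_i|u_i|$, and call a row attaining $m$ the \emph{leader}.

\paragraph{The drift.}
One has $g_i=u_i\chi(u_i)$, where $\chi$ is smooth and even on $(-1,1)$ and $\chi(u)=c_1u^2+O(u^4)$. For cubic $\phi$ the expansion of $g_i$ in Lemma \ref{lem:mom} is exact, and $\chi(u)=c_1u^2$. Choose $\rho_0$ such that $\chi'(u)\ge c_1u$ on $[0,\rho_0)$. Equation (\ref{mean}) becomes
\begin{equation}\label{late}
\E_t\Delta u_i=\eta u_i\nu_i+\eta^2Ne_i+O(\eta^2\sqrt N),\qquad
\nu_i=(1-\tfrac12S)\chi(u_i)-\tfrac12\sum_lu_l^2\chi(u_l).
\end{equation}
While $m<\rho_0$, the leader has the largest $\nu_i$, namely
\begin{equation}\label{lead}
(1-S)\chi(m)+\tfrac12\sum_lu_l^2\big(\chi(m)-\chi(u_l)\big)\ge0 .
\end{equation}

Fix $W$, $n$ and $s$, and replace $A$ by another unit vector $\tilde A$. Then $y_l$ and $\varphi_l$ change by $O_*(|u_l-\tilde u_l|+|u_l||A-\tilde A|)$. With (\ref{conc}), it follows that
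\begin{equation}\label{lip}
\text{every entry of $X$ and $Y$ changes by }O_*(|A-\tilde A|).
\end{equation}
Reflecting $A$ in $w_i^\perp$ changes the sign of $e_i$. Reflecting it in $(w_i-w_j)^\perp$ exchanges $e_i$ and $e_j$. Hence (\ref{lip}) gives
\begin{equation}\label{refl}
|e_i|\le C|u_i|,\qquad |e_i-e_j|\le C|u_i-u_j| .
\end{equation}

\paragraph{One doubling.}
Start from any state with $m=m_0\in[N^{-2/5},\rho)$. Put $\eps=\ell m_0^2/N^2$, which is of order $\eta m_0^2$, and $t_2=\lceil N^{1/10}/\eps\rceil$. Stop when $m$ leaves $[m_0/2,\min\{2m_0,\rho\})$. We show that it leaves upwards within $2t_2$ steps, outside an event of probability smaller than any power of $N$. This suffices, since there are $O(\ell)$ doublings and their lengths sum to $O(N^{2.9}/\ell)$.

For a row with $|u_i|\ge m_0/8$, (\ref{size}), (\ref{late}) and (\ref{refl}) give
\begin{equation}\label{logs}
\E_t\Delta\log|u_i|=\eta\nu_i+\eta^2Ne_i/u_i+O(\eta^2\sqrt N/m_0)=\eta\nu_i+O(\eta^2N).
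\end{equation}
The corresponding martingale differences, set to zero for smaller rows, are bounded by $C\eta N^{1/10}/m_0$. Both $t_2\eta^2N$ and $t_2\eta^2N^{1/5}/m_0^2$ are $O(\ell N^{-1/10})$. Apply Azuma's inequality to every row, and to the sequence of leaders, over every subinterval of the $2t_2$ steps. Outside a negligible event, all accumulated errors and martingale terms are $o(1)$.

Now $\Delta\log m$ is at least the change in $\log|u_i|$ for the current leader. By (\ref{lead}), $m$ does not leave downwards. Call row $j$ \emph{eliminated} once $|u_j|\le m/4$. During any later excursion above $m/4$, $\log(|u_j|/m)$ grows by only $o(1)$, because the leader has the largest $\nu_i$. So eliminated rows stay below $m/2$.

If all rows but one are eliminated by step $t_2$, then (\ref{lead}) is at least $cm^2(1-m^2)$ from then on. A further $t_2$ steps would raise $\log m$ by at least $cN^{1/10}$, so the process must stop. It remains to show that a given pair of rows $i,j$ is very unlikely to survive for $t_2$ steps.

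\paragraph{Separation of a pair.}
While both rows survive, $|u_i|$ and $|u_j|$ lie in $[m_0/8,2m_0]$. Changing the sign of a column of $W$ is a symmetry of the rule, so take $u_i,u_j>0$. Put
\[
v=m_0^3\eps^{-1/2}\log(u_i/u_j).
\]
The prefactor equals $Nm_0^2/\sqrt\ell$ and tends to infinity. The difference $\nu_i-\nu_j$ has the sign of $v$ and modulus at least $cm_0^2|\log(u_i/u_j)|$. By (\ref{refl}), $e_i/u_i-e_j/u_j=O(|\log(u_i/u_j)|)$. Since $\eta N/m_0^2\to0$, (\ref{logs}) and (\ref{size}) give
\begin{equation}\label{repel}
v\,\E_t\Delta v\ge\eps\big(cv^2-o(1)|v|\big),\qquad \E_t(\Delta v)^2\le C\eps,\qquad |\Delta v|=o(1).
\end{equation}

We also need $\E_t(\Delta v)^2\ge c\eps$ when $v$ is bounded. In that case $u_i/u_j=1+o(1)$. By (\ref{first}), it is enough to show that $\E_t\Xi^2\ge c$, where
\[
\Xi=(\varphi_i-\varphi_j)\alpha-\tfrac12(y_i-y_j)\beta .
\]
For general $\phi$, remove the components of $n$ along $w_i$ and $w_j$ from $\alpha$ and $\beta$, as in the proof of (\ref{m2}), and replace $y_i,y_j$ by $n_i',n_j'$. This changes $\Xi$ by $O_*(m)$. Averaging over $n_i'$ and $n_j'$ gives the second moment
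\[
2(p\alpha^2-d\alpha\beta+\tfrac14\beta^2)\ge2(p-d^2)\alpha^2 .
\]
The original $\alpha$ has $\E_t\alpha^2=1-\frac34S\ge\frac14$, so the claim follows after reducing $\rho_0$.

For $\phi(y)=\phi_3y^3+\phi_1y$, no reduction is needed. By (\ref{lip}), it suffices to treat $u_i=u_j$. Then $(y_i-y_j)/2$ is $\mathcal N(0,\frac12)$ and is independent of the component of $x$ orthogonal to $w_i-w_j$. Given that component, $\Xi$ is a cubic polynomial in this variable, with leading coefficient $\phi_3[2\alpha-3u_i(y_i+y_j)]$. The coefficient has second moment $\phi_3^2(4-3S+6u_i^2)\ge\phi_3^2$. Projection onto the third Hermite polynomial proves the claim.

Finally, let $Q(v)=\log(B+v^2)$ for a large constant $B$. Taylor's formula gives
\[
\E_t\Delta Q=Q'\,\E_t\Delta v+\tfrac12Q''\,\E_t(\Delta v)^2+o(\eps).
\]
If $v^2\le B/2$, the first term is at least $-o(\eps)$ by (\ref{repel}), and $Q''\ge4/(9B)$. If $v^2>B/2$, the first term is at least $c\eps/2$, and $Q''\ge-2/B$. For large $B$, both cases give $\E_t\Delta Q\ge c'\eps$.

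Since $|v|\le CN$, the range of $Q$ is $O(\ell)$. From any state, the expected time until one of the two rows is eliminated or the process stops is thus at most $C\ell/\eps$. Markov's inequality, applied in successive blocks, bounds the probability that the pair survives $t_2$ steps by $\exp(-cN^{1/10}/\ell)$. A union bound over the pairs completes the proof. \qed

\end{document}
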